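# Greedy-GQ without Replay: An Exponential Lower Bound on the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ is an incremental off-policy control algorithm that seeks a stationary point of the mean squared projected Bellman error (MSPBE). Its finite-time guarantees assume a smooth target policy, and its variance-reduced version also stores a batch of transitions. We prove that no algorithm can give up both smoothness and stored data. We construct two-action MDPs with $d$ polynomially conditioned features and constant mixing time. On them, for the greedy policy and inverse-polynomial $\epsilon$, every algorithm with at most $\epsilon^{-1/2}/\mathrm{poly}(d)$ bits of memory needs $2^{\Omega(d^{1/4})}$ samples to find an $\epsilon$-stationary point. For the softmax policy with inverse temperature $\beta$, the same construction forces $\beta^{\Omega(1)}$ samples in dimension $O(\log^4\beta)$. With a replay buffer, $\widetilde O(\mathrm{poly}(d)/\epsilon)$ samples suffice for every $\beta$, including the greedy limit. The lower bound is unconditional and places no restriction on the update rule or on computation.

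## 1 Introduction

Off-policy control with linear function approximation is a basic problem in reinforcement learning (RL), and Q-learning can diverge on it (Baird, 1995). Maei et al. (2010) introduced Greedy-GQ to obtain convergence with memory and per-step cost linear in the number of features. Its objective $J$ is nonconvex, so the standard goal is a point with $\|\nabla J(\theta)\|^2\le\epsilon$.

Wang & Zou (2020) proved a sample complexity of $\widetilde O(\epsilon^{-3})$. Ma et al. (2021) obtained $O(\epsilon^{-2})$ with VR-Greedy-GQ, which stores batches of transitions and resamples from them. They pointed to a trade-off between variance reduction and keeping the algorithm incremental. Wang et al. (2022) later showed that the vanilla algorithm attains $\widetilde O(\epsilon^{-2})$ without storing any transitions.

All of these analyses replace the greedy policy by a smooth one, and their constants deteriorate as the policy approaches the greedy one. This leaves two questions.

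- *Q1: Does some incremental algorithm keep a polynomial sample complexity as the target policy becomes greedy?*
- *Q2: How many samples can be saved by storing transitions?*

We show that the answer to Q1 is no, and that the saving in Q2 can be exponential.

### 1.1 Our Contributions

We allow an arbitrary learner that carries $S$ bits from one transition to the next. We prove that at accuracy $\epsilon=1/(S^2\mathrm{poly}(d))$ it can be forced to read $2^{\Omega(d^{1/4})}$ transitions. Since $S$ may be any polynomial in $d$, this covers Greedy-GQ, its mini-batch and nested-loop variants, recursive variance reduction, and methods that store $d\times d$ matrices. We also show that a learner with a replay buffer has polynomial sample complexity with no dependence on policy smoothness.

The main difficulty is that stationarity is a local requirement. Hiding a hard-to-learn secret in the objective does not suffice, because the learner can return a stationary point elsewhere. The gradient must therefore lead to every secret, which makes each secret easy to learn. We arrange many such secrets so that a small memory must forget and relearn them exponentially often. A learner can combine partial information from raw samples without ever holding a secret explicitly, so we measure its progress by mixed differences of its transition matrices.

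Our results concern MSPBE stationarity, the criterion of the works above, and not the return of the learned policy. We do not claim that the replay learner is computationally efficient.

### 1.2 Related Work

**Greedy-GQ.** Besides the works above, Xu & Liang (2021) analyze a mini-batch variant. These are upper bounds for particular algorithms with smooth policies.

**Lower bounds in optimization.** Arjevani et al. (2023) and Kornowski & Shamir (2022) bound the number of local oracle queries needed for stationarity. Such bounds do not limit a learner that sees whole samples. The memory trade-offs of Sharan et al. (2019), Marsden et al. (2022) and Menart et al. (2026) concern convex problems and give at most polynomial gaps. To our knowledge, no exponential memory–sample separation was known for finding stationary points.

**Learning with bounded memory.** Raz (2016) proved an exponential separation for parity learning. Garg et al. (2021) and the preprint arXiv:2612.49123 treat noisy parities. We need a bound that is multiplicative over many secrets, and we claim no novelty for its one-secret case. Its proof starts from the first-$k$-occurrences decomposition of Forbes & Kelley (2018). Lee (2019) combined related ideas with Fourier level inequalities.

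**Pebbling and local search.** Our dependency graph follows the pebbling trade-offs of Lengauer & Tarjan (1982) and their random-oracle versions (Dwork et al., 2005; Ren & Devadas, 2016). Those arguments rely on explicit moves or queries, which our learner does not make. Encoding a computation in a landscape follows the spirit of Hubáček & Yogev (2017), and our ridge representation follows Barron (1993).

## 2 Preliminaries: Off-Policy Control and Greedy-GQ

### 2.1 Off-Policy Data

Consider an MDP with a finite state space $\mathcal S$, two actions, rewards $r(s,a,s')\in[0,1]$ and discount factor $\gamma$. A behavior policy generates one trajectory, whose stationary distribution is $\mu$. Action values are approximated by $Q_\theta(s,a)=\phi_{s,a}^\top\theta$ with $\theta\in\mathbb R^d$.

### 2.2 The Objective of Greedy-GQ

The target policy is $\pi_\theta(a|s)\propto e^{\beta Q_\theta(s,a)}$, and $\beta=\infty$ denotes the greedy policy. For finite $\beta$ it is $2\beta$-Lipschitz and $8\beta^2$-smooth (Wang et al., 2022, Lemma 1). Its state value is
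$$\overline V_s(\theta)=\phi_{s,2}^\top\theta+h_\beta\big((\phi_{s,1}-\phi_{s,2})^\top\theta\big),\qquad h_\beta(x)=\frac{x}{1+e^{-\beta x}},\quad h_\infty(x)=\max(x,0).$$
With expectations taken over a stationary transition, the MSPBE is
$$J(\theta)=\tfrac12F(\theta)^\top C^{-1}F(\theta),\quad F(\theta)=\mathbb E\big[(r+\gamma\overline V_{s'}(\theta)-\phi_{s,a}^\top\theta)\phi_{s,a}\big],\quad C=\mathbb E[\phi_{s,a}\phi_{s,a}^\top].$$

Given a radius $R$, we call $\theta$ **$\epsilon$-stationary** if $\|\theta\|\le R$ and $\operatorname{dist}(0,\partial J(\theta))^2\le\epsilon$. Here $\partial J$ is the Clarke subdifferential. It equals $\{\nabla J\}$ for finite $\beta$. In general it is the convex hull of limits of gradients, and these limits may be taken outside any prescribed null set (Clarke, 1983, Theorem 2.5.1).

## 3 Learning with and without Replay

An **$S$-bit learner** has at most $2^S$ memory states. After each transition, it updates its memory by an arbitrary function of the current memory, the transition, the time and a read-only random seed. Its output is an arbitrary function of the final memory and the seed. It knows everything about the problem except the transition kernel.

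We compare such learners with the following procedure.

> **Algorithm 1 (Replay).**
> 1. Store $n_0$ transitions, spaced $1+t_{\rm mix}\lceil\log_2(20n_0)\rceil$ steps apart, after an initial gap of the same length.
> 2. Form $\widehat J$ by replacing the expectations in $F$ and $C$ with buffer averages.
> 3. Output a minimizer of $\operatorname{dist}(0,\partial\widehat J(\theta))$ over $\|\theta\|\le R$.

## 4 Finite-Time Analysis

We keep the assumptions of Ma et al. (2021) other than policy smoothness.

**Assumption 4.1 (Bounded features).** $\|\phi_{s,a}\|\le1$ for all $s,a$.

**Assumption 4.2 (Nonsingular covariance).** The least eigenvalue $\lambda_C$ of $C$ is positive.

**Assumption 4.3 (Mixing).** From any initial state, the law of $s_t$ is within total variation $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of stationarity.

**Assumption 4.4 (Radius).** Some $\theta$ with $\|\theta\|\le R$ has $0\in\partial J(\theta)$.

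**Theorem 4.5 (Lower bound).** *There is an absolute constant $K$ with the following property. Let $\gamma\in[1/2,1)$, and let $N\ge K$ and $1\le S\le2^N$ be integers. There is a family of two-action MDPs, differing only in their transition kernels, with*
$$d=\Theta(N^4),\quad R=1,\quad\lambda_C=\Omega(d^{-3}),\quad t_{\rm mix}=O(1),\quad\log|\mathcal S|=\mathrm{poly}(N),$$
*such that for every $\beta\in[2^{KN},\infty]$:*

1. *Every member satisfies Assumptions 4.1–4.4.*
2. *For $\epsilon=S^{-2}N^{-K}$ and every $S$-bit learner that reads at most $2^N$ transitions, there is a member on which the output is $\epsilon$-stationary with probability at most $1/10$.*

At $\beta=2^{KN}$ the objective is smooth and the lower bound equals $\beta^{1/K}$. Thus a polynomial dependence on the smoothness of the policy is unavoidable for incremental algorithms. Replay removes this dependence.

**Theorem 4.6 (Replay).** *Let Assumptions 4.1–4.4 hold, with $\beta\in(0,\infty]$ and $\epsilon\le1$. For some $n_0=\widetilde O\big(d(1+R)^2\lambda_C^{-4}\epsilon^{-1}\big)$ independent of $\beta$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $9/10$. It reads $\widetilde O(t_{\rm mix}n_0)$ transitions and stores $O(n_0\log(2|\mathcal S|))$ bits.*

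**Corollary 4.7 (Exponential separation).** *Fix any $p\ge1$ and let the target policy be greedy. For infinitely many $d$ there are a family of MDPs and an accuracy $\epsilon=1/\mathrm{poly}(d)$ for which replay needs $\mathrm{poly}(d)$ samples and bits, whereas every $d^p$-bit learner needs $2^{\Omega(d^{1/4})}$ samples.*

## 5 Sketch of the Technical Proof

**Step 1:** We assign a random key to each node of a layered expander. Each parent key gives access to one block of the child's key. We build a polynomial $\Phi$ whose gradient recursively fetches the parents of a requested node. It holds only a constant number of keys per layer, so the dimension is only polylogarithmic in the width of the graph. Every approximate critical point contains a fixed top-layer key.

**Step 2:** We realize $\Phi$ inside an MSPBE. Lower layers live at geometrically smaller length scales, which a nearly greedy policy can resolve. The gradient therefore stays inverse-polynomially large along an exponentially long computation.

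**Step 3:** We give each node a switch that removes its signal from the data. If a parent is switched off, the child's signal is pseudorandom. We prove that the mixed difference of the learner's transition matrix over $j$ such children is exponentially small in $j$.

**Step 4:** Take $M\ge S$. By expansion, a large mixed difference over $M$ nodes requires one over $3M$ of their parents. Cut the time interval into three pieces that account for $M$ parents each. Two pieces have at most half the original length. Induction then shows that the required time doubles with every layer.

## 6 Conclusion

For nearly greedy target policies, stored experience separates polynomial from exponential sample complexity, even when the goal is only stationarity. Up to factors polynomial in $d$, the worst-case memory needed for polynomial sample complexity lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}$ bits. We have not determined its exact exponent, nor the best exponent of $\beta$ in the lower bound.

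# Appendix

## A Notation and List of Constants

For a set $a$ of coordinates, write $x^a=\prod_{b\in a}x_b$. For matrices indexed by memory states, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. We assume throughout that $N$ is sufficiently large.

**Absolute constants.**

- $\Gamma=32$, $\Lambda=8\Gamma4^\Gamma$ and $K_0=2\cdot3^\Gamma$.
- $\rho=1/(216K_0)$ and $\eta=(\rho/(2K_0))^2$.
- $c_0>0$ is sufficiently small.

**Parameters.**

- $n=2^N$ and $k=N+2$.
- $M$ is the least power of $3$ with $M\ge S+2N+2$, and $L=N+\log_3M+1=\Theta(N)$.
- $q$ is the least even integer with $q\ge34L+70+2\log_2(2/\rho)$.
- $m=\Gamma(qk(N+1)+20)$, $D=(L+1)(\Gamma+1)m$ and $d=D+1$.
- $\iota=c_0/m^2$ and $\alpha=\eta/(24M\sqrt q)$.

We use the hypercontractive inequalities on the uniform Boolean cube (O'Donnell, 2014, Chapter 9):
$$\|f\|_q\le(q-1)^{\deg(f)/2}\|f\|_2,\qquad\sum_T\vartheta^{|T|}\widehat f(T)^2\le\|f\|_{1+\vartheta}^2\quad(0\le\vartheta\le1).\tag{1}$$

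## B Proof of Theorem 4.5

### B.1 The Landscape

**The graph.** Choose permutations $f_1,\dots,f_\Gamma$ of $[16M]$ such that
$$\Big|\bigcup_if_i(U)\Big|\ge8|U|\qquad\text{whenever }|U|\le M.\tag{2}$$
These exist because random permutations fail with probability at most
$$\sum_{j=1}^M\binom{16M}{j}\binom{16M}{8j}\Big(\frac{j}{2M}\Big)^{\Gamma j}\le\sum_{j\ge1}(8e^92^{9-\Gamma})^j<1.$$
The nodes are the pairs $(\ell,v)$ with $0\le\ell\le L$ and $v\in[16M]$. The $i$-th parent of $(\ell,v)$ is $(\ell-1,f_i(v))$. Each node has an independent uniform key $\kappa_{\ell,v}\in\{\pm1\}^m$. The keys index our family of MDPs.

**The polynomial.** By the Gilbert–Varshamov bound, there are public codewords $E_{v,j}\in\{\pm1\}^m$, for $v\in[16M]$ and $j\in[\Gamma]$, at pairwise Hamming distance at least $m/4$. Split $[m]$ into $\Gamma$ equal blocks and define
$$\psi(x,\kappa)=\prod_{b=1}^m\frac{1+x_b\kappa_b}{2},\qquad\operatorname{lin}_i(x,\kappa)=\frac1m\sum_{b\in\text{block }i}x_b\kappa_b,\qquad\operatorname{lin}=\sum_i\operatorname{lin}_i.$$
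For $x\in[-1,1]^m$, the values $\psi(x,\kappa)$ are nonnegative and sum to one over $\kappa\in\{\pm1\}^m$.

A point $X\in[-1,1]^D$ consists of registers $y_\ell,x_{\ell,1},\dots,x_{\ell,\Gamma}\in[-1,1]^m$ for $0\le\ell\le L$. Let $\ell(b)$ be the level of coordinate $b$. Informally, $y_\ell=E_{v,j}$ requests that $\kappa_{\ell+1,v}$ be written into $x_{\ell+1,j}$.

For given $\ell$ and $v$, abbreviate $p_i=\psi(x_{\ell,i},\kappa_{\ell,f_i(v)})$ and $E^i=E_{f_i(v),i}$. Set
$$g_{\ell,v,j}=-6\Gamma+\sum_{i=1}^\Gamma\Big[3p_i+p_i\operatorname{lin}_i(x_{\ell+1,j},\kappa_{\ell+1,v})+4^{-i}(1-p_i)\operatorname{call}_i\Big],$$
$$\operatorname{call}_i=\operatorname{lin}(y_{\ell-1},E^i)+\psi(y_{\ell-1},E^i)-\sum_{i'>i}\psi(y_{\ell-1},E^{i'}).$$
At $\ell=L$, omit the second term in the bracket. At $\ell=0$, replace the third term by $\operatorname{lin}(x_{0,i},\kappa_{0,f_i(v)})$. Each $g_{\ell,v,j}$ is affine in each coordinate and takes values in $[-7\Gamma,-\Gamma]$. The coefficient of each $p_i$ in it is at least $1$. Finally, let
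$$\Phi(X)=\sum_{\ell=0}^L\Lambda^\ell\sum_{v,j}\psi(y_\ell,E_{v,j})g_{\ell,v,j}+\Lambda^{L+1}\big(\operatorname{lin}(y_L,E_{1,1})+\psi(y_L,E_{1,1})\big).$$

**Sampling a monomial.** Multiply out the brackets, keeping the sums over $v$ intact. This writes $\Phi$ as a sum of $O(L)$ *types*. A type of level $\ell$ is $\Lambda^\ell$ times a bounded constant times a sum over $v$ of products of at most three factors $\psi$, $\operatorname{lin}$ or $\operatorname{lin}_i$. The factors act on distinct registers that do not depend on $v$. The last two terms of $\Phi$ count as types of level $L$ with one summand.

We have $\psi(x,\kappa)=\mathbb E_a[\kappa^ax^a]$ for a uniform subset $a\subseteq[m]$, and each linear factor is a multiple of an average over coordinates. Let $\omega$ consist of a uniform type together with a random subset or coordinate for each of its factors. Its law does not depend on the keys, and
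$$\Phi(X)=Z\,\mathbb E_\omega\big[\Lambda^{\ell(\omega)}c(\omega)X^{\mathcal B(\omega)}\big],\qquad c(\omega)=\sum_{v\in[16M]}c_v(\omega),\quad|c_v(\omega)|\le1.\tag{3}$$
Here $1\le Z=O(L)$, and $\mathcal B(\omega)$ contains only coordinates whose level is within one of $\ell(\omega)$. Note that $\alpha\sum_v|c_v(\omega)|\le1/2$.

If the type contains $p_i$, we say that node $(\ell,f_i(v))$ *owns* $c_v(\omega)$, and we let $a(\omega)$ be the subset drawn for $p_i$. Otherwise the coefficients have no owner, and $a(\omega)$ is an unused uniform subset. A node owns at most one coefficient of each $\omega$. The definition of $g_{\ell,v,j}$ gives the following property.

**(O)** For $\ell\ge1$, block $i$ of $\kappa_{\ell,v}$ enters the coefficients in only two ways. It occurs in the factor $\kappa_{\ell,v}^{a(\omega)}$ of every coefficient owned by $(\ell,v)$. Single bits of it occur in coefficients owned by the parent $(\ell-1,f_i(v))$.

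### B.2 The MDP

Index $\mathbb R^d$ by $0,\dots,D$, with standard basis $e_0,\dots,e_D$. Put
$$s_*=\frac{\Lambda^{-L}}{4d},\quad H=2D+4,\quad u_1=\arcsin(1-\iota),\quad u_2=\arcsin(1-\iota/2).$$
For a level $\ell$, a coordinate set $\mathcal B$, signs $\sigma\in\{\pm1\}^{\mathcal B}$ and $u\in[-H,H]$, define
$$\mathbf w=\frac1{\Lambda d}\Big(\sum_{b\in\mathcal B}\sigma_b\Lambda^{\ell-\ell(b)}e_b-s_*\Lambda^\ell u\,e_0\Big).\tag{4}$$
All vectors used below have $\|\mathbf w\|\le1$. Also let
$$\Psi_{\mathcal B}(u)=-\cos(u-|\mathcal B|\pi/2)\,\mathbf 1[u\ge u_0],$$
where $u_0\in[-H,-H+\pi]$ is a zero of $\sin(u-|\mathcal B|\pi/2)$.

Draw $\sigma$ uniformly, and draw $u$ uniformly from an equally spaced grid on $[-H,H]$ of mesh $2^{-K_1N}$, where $K_1$ is a large constant. An *atom* is one of the following four kinds, each chosen with probability $1/4$. It records all the random choices that produced it.

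1. **Landscape.** Draw $\omega$ and use (4) with $\ell(\omega)$ and $\mathcal B=\mathcal B(\omega)$. Its weight is $\chi=-\frac{u_2-u_1}{2\Lambda D}\,\alpha c(\omega)\,\sigma^{\mathcal B}\Psi_{\mathcal B}(u)$.
2. **Wall.** Draw $b\in[D]$ uniformly and use (4) with $\ell(b)$ and $\{b\}$. Its weight is $\chi=\mathbf 1[u_1\le u\le u_2]$.
3. **Linear.** Draw $\mathbf w$ uniformly from $\{\pm e_0,\dots,\pm e_D\}$, with $\chi=0$.
4. **Reward.** Set $\mathbf w=0$ and $\chi=0$.

The law of the atom is public, and only the landscape weights depend on the keys. Define $G(\theta)=\mathbb E[\chi\,h_\beta(\mathbf w^\top\theta)]$ and $\nu=1/(64d)$.

The trajectory starts at a state $o$ and moves as follows, regardless of the actions.

- At $o$, both features are zero. With probability $1/2$ the chain stays at $o$. Otherwise it draws an atom, an independent uniform $i\in\{0,\dots,D\}$, and a sign $\varsigma$ with mean $\chi_i(\text{atom})$, and moves to $(i,\text{atom},\varsigma)$.
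- At $(i,\text{atom},\varsigma)$, both features are $\varsigma\nu e_i$. The reward is $1$ if the atom is a reward atom. The next state is $(\text{atom})$.
- At $(\text{atom})$, actions 1 and 2 have features $\mathbf w$ and $0$. The next state is $o$.

All other rewards are zero. The behavior policy takes action 1 with probability $\nu^2/d$.

The three groups of states have stationary masses $1/2,1/4,1/4$. The chain regenerates at $o$, so $t_{\rm mix}=O(1)$. Also $\log|\mathcal S|=\mathrm{poly}(N)$. The random signs make $\mathbb E\,\mathbf w\mathbf w^\top$ diagonal. Hence
$$C=\frac{\nu^2}{4d}\big(I+\mathbb E\,\mathbf w\mathbf w^\top\big)$$
is diagonal and public, with entries in $[\nu^2/(4d),\nu^2/(2d)]$.

It remains to specify the means $\chi_i$. They are zero except in these cases:

- On landscape and wall atoms, $\chi_1=\chi/(1600d)$.
- On the linear atom $\pm e_i$, $\chi_i=\pm\big(32d^2C_{ii}/(\gamma\nu)-\frac12\mathbf 1[i=0]\big)$.
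- On the reward atom, $\chi_0=\gamma/(8d)$ and $\chi_1=\gamma/(4d)$.

All of these lie in $[-1,1]$. By construction,
$$F_i(\theta)=\frac{\nu}{4d}\mathbb E\big[\chi_i\,(r+\gamma h_\beta(\mathbf w^\top\theta))\big]-C_{ii}\theta_i.$$
Since $h_\beta(x)-h_\beta(-x)=x$, the linear atoms cancel the last term. With $c_J=\nu\gamma/(64d^2)$, we obtain
$$J(\theta)=\frac{c_J^2}{2}\left[\frac{(\theta_0-1/2)^2}{C_{00}}+\frac{(1+G(\theta)/100)^2}{C_{11}}\right].\tag{5}$$

By Lemma D.2, Assumption 4.4 holds and the signs of any $\epsilon$-stationary point reveal $\kappa_{L,f_1(1)}$. It therefore suffices to show that the learner cannot output this key.

### B.3 The Memory Argument

Call an excursion from $o$ *informative* if it draws a landscape atom and $i=1$. Condition on the learner's seed and on everything in the trajectory except the signs of the informative excursions. The conditioned data are independent of the keys. At most $n$ signs remain, and we pad to $n$ with dummy steps that the learner ignores.

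Let $\omega_1,\dots,\omega_n$ be the corresponding draws. View each $a(\omega_t)$ as a vector over $\mathbb F_2$. Except with probability $\Gamma(n+1)^{qk}2^{-m/\Gamma}\le2^{-15}$, the following holds:

**(I)** Within each block, the restrictions of any $qk$ of these vectors are linearly independent.

Fix data satisfying (I). From now on, expectations and probabilities are over the keys.

Each remaining sign is visible in only two consecutive transitions. The learner therefore reads the signs once each, in order, and updates its memory by stochastic matrices $A_t+\varsigma_tB_t$ of size $2^S$.

Give each node $v$ a switch $z_v\in\{0,1\}$ that multiplies the coefficients it owns. The mean of the $t$-th sign becomes
$$\mu_t(z)=\mu_t^0+\sum_vz_v\xi_{v,t},\qquad|\xi_{v,t}|\le\alpha,\quad|\mu_t(z)|\le\tfrac12.$$
The true experiment is $z=\mathbf 1$. Put $P_t(z)=A_t+\mu_t(z)B_t$, and let $P_I(z)=\prod_{t\in I}P_t(z)$ for an interval $I\subseteq[n]$.

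Let $\Delta_v$ take the value at $z_v=1$ minus the value at $z_v=0$, and let $\Delta_U=\prod_{v\in U}\Delta_v$. We always have $\|\Delta_UP_I\|\le2^{|U|}$. A node is *locked* under $z$ if at least one of its parents is switched off.

**A good event.** Let $\mathcal E$ be the event that $\|\Delta_UP_I(z)\|\le\eta^{M/2}$ for all $I$, all $z$, and all sets $U$ of $\lceil M/2\rceil$ locked nodes in one layer. By Lemma D.4 and Markov's inequality, a given row violates a given bound with probability at most $2^{-qM/2}$. There are at most $2^{M(17L+35)}$ choices of the row, $I$, $z$ and $U$. Thus
$$\mathbb P(\mathcal E^c)\le(\rho/2)^M.$$

**Doubling the time.** On $\mathcal E$, we prove the following statement for $0\le\ell\le N$.

**(H$_\ell$)** If $U$ consists of $M$ nodes of layer $\ell$, $|I|\le2^\ell$, and all switches below layer $\ell$ are on, then $\|\Delta_UP_I(z)\|\le\rho^M$.

Statement (H$_0$) holds because $P_t$ is affine in $z$ and $M\ge2$. Assume (H$_\ell$), and let $U$, $I$ and $z$ be as in (H$_{\ell+1}$). Lemma D.6, the event $\mathcal E$ and Lemma D.5 give
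$$\|\Delta_UP_I(z)\|\le K_0^M\big(\eta^{M/2}+(108\rho^2)^M\big)=2(\rho/2)^M\le\rho^M.$$

**From $M$ nodes to one node.** Let $\|Y\|_*$ be the expected $\ell_1$ norm of the row of $Y$ indexed by the initial memory state. For $0\le i\le\log_3M$, we claim that
$$\|\Delta_UP_{[n]}(z)\|_*\le2\rho^{|U|}\tag{6}$$
whenever $U$ consists of $M/3^i$ nodes of layer $N+i$ and all lower switches are on.

For $i=0$, the left side is at most $\rho^M+2^M\mathbb P(\mathcal E^c)\le2\rho^M$. For the inductive step, put $j=|U|$. Lemmas D.6 and D.4 bound the left side by $K_0^j(\eta^{j/2}+2\rho^{3j})\le2\rho^j$.

Finally, let $v=(L,f_1(1))$ and let $u$ be one of its parents. By (6) with $U=\{u\}$, switching off $u$ changes the probability of outputting the key of $v$ by at most $2\rho$. Node $v$ is now locked, so by Lemma D.4 switching it off changes this probability by at most $\eta$. By (O), the output is then independent of one whole block of that key.

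The success probability, averaged over the keys, is therefore at most
$$2^{-15}+2\rho+\eta+2^{-m/\Gamma}<1/10.$$
Some choice of keys attains at most this average. ∎

## C Proofs of Theorem 4.6 and Corollary 4.7

By Assumption 4.3, the buffer can be coupled to independent stationary transitions with failure probability at most $1/20$.

Write $u_s=\phi_{s,1}-\phi_{s,2}$. For almost every $\theta$, the Jacobian of $F$ is
$$F'(\theta)=\mathbb E\big[\phi_{s,a}\big(\gamma\phi_{s',2}+\gamma h_\beta'(u_{s'}^\top\theta)u_{s'}-\phi_{s,a}\big)^\top\big].$$
The function $h_\beta'$ vanishes at $-\infty$, and its total variation is bounded independently of $\beta$. It is therefore a signed mixture of threshold functions $\mathbf 1[x>c]$ with bounded total mass.

Let $\delta$ be the largest of $\|\widehat C-C\|$, $\|\widehat F(0)-F(0)\|$ and $\operatorname{ess\,sup}_\theta\|\widehat F'-F'\|$. Bound each norm using $1/4$-nets of the unit sphere, of size at most $9^d$. Halfspaces induce at most $(n_0+1)^{d+1}$ patterns on the buffer. Symmetrization and the sub-Gaussian maximal inequality then give
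$$\mathbb E\,\delta=O\big(\sqrt{d\log(n_0+1)/n_0}\big).$$
With probability at least $19/20$, $\delta$ is at most twenty times this bound.

On the ball of radius $R+1$ we have $\|F\|=O(1+R)$, $\|F'\|=O(1)$ and $\|\widehat F-F\|\le(R+2)\delta$. If $\delta\le\lambda_C/2$, then $\|\widehat C^{-1}-C^{-1}\|\le2\delta/\lambda_C^2$. Since $\nabla J=F'^\top C^{-1}F$, almost everywhere on this ball
$$\|\nabla\widehat J-\nabla J\|=O\big((1+R)\delta/\lambda_C^2\big).$$
For the stated $n_0$, we have $\delta\le\lambda_C/2$ and this error is at most $\sqrt\epsilon/2$.

By the limit description of the Clarke subdifferential, $\partial\widehat J(\theta)$ and $\partial J(\theta)$ are within Hausdorff distance $\sqrt\epsilon/2$ for all $\|\theta\|\le R$. The minimum in Algorithm 1 is attained by lower semicontinuity, and it is at most $\sqrt\epsilon/2$ by Assumption 4.4. Hence the output is $\epsilon$-stationary.

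For Corollary 4.7, take $S=N^{5\lceil p\rceil}$ in Theorem 4.5, which exceeds $d^p$ for large $N$, and apply Theorem 4.6 to the same family. ∎

## D Technical Lemmas

### Locating the stationary points

Call a register $x$ *settled at* $\kappa$ if $\kappa_bx_b\ge1-\iota$ for all $b$. In that case $\psi(x,\kappa)\ge1-c_0/m$.

**Lemma D.1.** *Suppose that $X\in[-1,1]^D$ satisfies, for every coordinate $b$ and sign $s$,*
$$sX_b<1-\iota\quad\Longrightarrow\quad s\,\partial_b\Phi(X)\le c_0\Lambda^{\ell(b)}/m.\tag{7}$$
*Then $x_{L,1}$ is settled at $\kappa_{L,f_1(1)}$.*

*Proof.* Call a quantity *negligible* if it is $O(c_0/m)$, with a constant depending only on $\Gamma$.

We first give a criterion for an address register $y=y_{\ell-1}$ to be settled at a codeword $E^*$. Suppose that, up to negligible errors in each coordinate, $\Lambda^{-\ell}\nabla_y\Phi$ is the gradient of
$$l^\top y+\sum_Ea_E\psi(y,E),\tag{8}$$
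where $l_bE^*_b\ge4^{-\Gamma}/(2m)$ for all $b$, $a_{E^*}\ge0$, and $-2\le a_E\le0$ for the other codewords.

Distinct codewords satisfy $|\partial_b\psi(y,E)|\,|\partial_{b'}\psi(y,E')|\le4^{1-m/4}$ for all $b,b'$. So at most one codeword $E'\ne E^*$ has a partial derivative larger than $2^{1-m/4}$ in absolute value. The remaining incorrect codewords contribute negligibly, since there are $2^{O(N)}$ of them.

On a coordinate where $E'$ and $E^*$ differ, the terms of $l$, $E^*$ and $E'$ all push toward $E^*$. By (7), each such coordinate has $y_bE^*_b\ge1-\iota$. There are at least $m/4$ of them, so the derivatives of $\psi(y,E')$ are at most $2^{1-m/4}$ after all. Now (7) shows that $y$ is settled at $E^*$.

This criterion applies to $y_L$ with $E^*=E_{1,1}$. It therefore suffices to prove the following by induction on $\ell$:

*If $y_\ell$ is settled at $E_{v,j}$, then every $x_{\ell,i}$ is settled at $\kappa_{\ell,f_i(v)}$.*

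Under the hypothesis, replacing $\sum_{v',j'}\psi(y_\ell,E_{v',j'})g_{\ell,v',j'}$ by $g_{\ell,v,j}$ changes each derivative outside $y_\ell$ negligibly. Suppose that coordinate $b$ of $x_{\ell,i}$ is not settled. The derivative of $p_i$ toward the correct sign is at least $p_i/2$.

If $\ell=0$, the linear term adds $1/m$, which contradicts (7). If $\ell\ge1$, level $\ell-1$ contributes at most $\Lambda^{\ell-1}/m$ in absolute value, so (7) forces $p_i\le1/10$. Thus each register either is settled or has $p_i\le1/10$.

Let $i^*$ be the first unsettled register, and consider the derivatives in $y_{\ell-1}$. The weights $4^{-i}(1-p_i)$ are negligible for $i<i^*$. The weight at $i^*$ is at least $0.9\cdot4^{-i^*}$, and the later weights sum to at most $4^{-i^*}/3$. Level $\ell-1$ adds a coefficient in $[-7\Gamma/\Lambda,0]$ to each $\psi(y_{\ell-1},E)$. By the definitions of $\operatorname{call}_i$ and $\Lambda$, criterion (8) holds with $E^*=E_{f_{i^*}(v),i^*}$.

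So $y_{\ell-1}$ is settled at this codeword. By induction, all key registers of level $\ell-1$ are settled. That level then pushes each coordinate of $x_{\ell,i^*}$ toward $\kappa_{\ell,f_{i^*}(v)}$ with derivative at least $\Lambda^{\ell-1}/(2m)$. Level $\ell$ opposes this by at most $\Lambda^\ell$ times a negligible amount. For small $c_0$, this contradicts (7). ∎

**Lemma D.2.** *For a sufficiently large $K$ and every $\beta\in[2^{KN},\infty]$, the objective (5) has a stationary point in the unit ball. At every $S^{-2}N^{-K}$-stationary point, the coordinates of register $x_{L,1}$ have signs $\kappa_{L,f_1(1)}$.*

*Proof.* We have $G(0)=0$ and $\|\nabla G\|\le1$. By (5), on the unit ball:

- If $|\theta_0-1/2|\ge0.1$, then $\partial_0J$ has the sign of $\theta_0-1/2$ and magnitude at least $0.07c_J^2$.
- For $b\ge1$, $\partial_bJ$ equals $\partial_bG$ times a factor of at least $c_J^2/200$.

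Now let $\theta_0\in(1/4,3/4)$ and put $\zeta_b=\theta_b/(\theta_0s_*\Lambda^{\ell(b)})$. For a vector (4),
$$\mathbf w^\top\theta=\lambda\,(\sigma\cdot\zeta-u),\qquad\lambda=\frac{\theta_0s_*\Lambda^\ell}{\Lambda d}\ge2^{-O(N)}.$$
Also $|h_\beta'(x)-\mathbf 1[x>0]|\le2e^{-\beta|x|/2}$. Hence, for $\Psi=\Psi_{\mathcal B}$ or $\Psi=\mathbf 1_{[u_1,u_2]}$, uniformly in $x$,
$$\mathbb E_u\big[\Psi(u)h_\beta'(\lambda(x-u))\big]=\frac1{2H}\int_{-H}^H\Psi(u)\mathbf 1[u<x]\,du+O\Big(2^{-K_1N}+\frac1{\beta\lambda}\Big).\tag{9}$$
For $\Psi_{\mathcal B}$, the integral has magnitude at most $1$, and it equals $-\sin(x-|\mathcal B|\pi/2)$ when $|x|\le2D$. Moreover,
$$\mathbb E_\sigma\big[\sigma^{\mathcal B}\cos(\sigma\cdot\zeta-|\mathcal B|\pi/2)\big]=\prod_{b\in\mathcal B}\sin\zeta_b.$$

Define
$$Z_1=\frac{16DH\Lambda d}{u_2-u_1},\qquad\alpha_1=\frac{\alpha}{\Lambda Z},\qquad\delta_1=\frac{\alpha_1c_0\cos u_2}{m}.$$
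Then $Z_1=\mathrm{poly}(N)$ and $\delta_1\ge1/(S\,\mathrm{poly}(N))$. Substituting (9) and (3) into the definition of $G$ gives, for large $K_1$ and $K$,
$$|Z_1\partial_bG-W(\zeta_b)+\Xi_b(\zeta)|\le\delta_1/2.\tag{10}$$
The wall atoms produce $W$. It is odd, vanishes on $[0,u_1]$, increases linearly to $1$ on $[u_1,u_2]$, and equals $1$ afterwards. The landscape atoms produce $\Xi_b$. It is continuous, satisfies $|\Xi_b|\le1/2$ everywhere, and obeys
$$\Xi_b(\zeta)=\alpha_1\Lambda^{-\ell(b)}\cos\zeta_b\;(\partial_b\Phi)(\sin\zeta)\qquad\text{if }\|\zeta\|_\infty\le2.$$
For $\beta=\infty$, these estimates hold off finitely many hyperplanes. They extend to all Clarke subgradients by limits and convex combinations.

The box $|\theta_0-1/2|\le0.1$, $|\theta_b|\le2s_*\Lambda^{\ell(b)}$ lies inside the unit ball. By the first bullet and (10), $J$ strictly increases outward on each of its faces. A minimizer over the box is therefore interior, and hence stationary.

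Finally, let $\theta$ be $S^{-2}N^{-K}$-stationary. For large $K$, the two bullets give $|\theta_0-1/2|<0.1$ and $Z_1|\partial_bG|\le\delta_1/2$. By (10),
$$|W(\zeta_b)-\Xi_b(\zeta)|\le\delta_1<1/2.$$
So $|\zeta_b|<u_2$ for every $b$. Put $X=\sin\zeta$. If $sX_b<1-\iota$, then $sW(\zeta_b)\le0$, and so $s\Xi_b\le\delta_1$. This gives (7). Lemma D.1 applies, and $X_b$ has the sign of $\theta_b$. ∎

### Bounding the mixed differences

A *marking* is a partial map $\tau$ from an interval $I$ to a set of nodes.

**Lemma D.3.** *For every $k'\ge1$,*
$$\Delta_UP_I(z)=\sum_\tau\prod_{t\in I}Q_t,$$
*where $\tau$ ranges over markings by $U$ that use each node between $1$ and $k'$ times. At a marked time, $Q_t=\xi_{\tau(t),t}B_t$. At an unmarked time, $Q_t$ is $P_t$ with $v\in U$ switched on exactly when $v$ already has $k'$ marks.*

*Proof.* Expand $P_I$ in the switches of $U$. The operator $\Delta_U$ retains exactly the terms in which every node of $U$ occurs. Group these terms by the first $k'$ occurrences of each node. Summing over the later occurrences switches a node on after its $k'$-th mark. ∎

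**Lemma D.4 (Locked nodes).** *Assume (I). Let $U$ consist of $1\le j\le M$ nodes in one layer, all locked under $z$. For every $I$ and every fixed row of $\Delta_UP_I(z)$, the $\ell_1$ norm of that row has $L^q$ norm at most $(\eta/2)^j$ over the keys.*

*Proof.* For each $v\in U$, choose a key block whose corresponding parent is off, and call it *hidden*. Condition on all other key bits. By (O),
$$\xi_{v,t}=\xi^\circ_{v,t}\,\varepsilon_{v,t},$$
where $|\xi^\circ_{v,t}|\le\alpha$ is fixed and $\varepsilon_{v,t}$ is the parity of the hidden block of $v$ selected by $a(\omega_t)$. The hidden blocks occur nowhere else. By (I), each sequence $(\varepsilon_{v,t})_t$ consists of $qk$-wise independent uniform signs. Sequences of different nodes are independent.

Apply Lemma D.3 with $k'=k$. A *pattern* specifies the number of marks of every node, and the time of the last mark of every node with $k$ marks. Fix a pattern with $h$ marks in total. Let $v_1,\dots,v_g$ be its nodes with $k$ marks, whose last marks are at $t_1<\dots<t_g$. Cut $I$ just after these times into segments $I_1,\dots,I_{g+1}$. On $I_i$, the unmarked factors have exactly $v_1,\dots,v_{i-1}$ switched on within $U$.

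Put $\Theta=2\alpha\sqrt{MS}$. We show that the pattern contributes $L^q$ norm at most
$$2^{g+1}(\sqrt q\,\Theta)^h.\tag{11}$$

*One segment.* Let $\tau$ be any marking of $I_i$ by $U\setminus\{v_1,\dots,v_{i-1}\}$. Let $\mathsf G_i(\tau)$ be the product over $I_i$ with $\xi^\circ_{\tau(t),t}B_t/\Theta$ at marked times and the above $P_t$ at the other times.

Fix a memory state $\mathsf s$. For $\varsigma\in\{\pm1\}^{I_i}$, let $\varphi_{\mathsf s'}(\varsigma)$ be entry $(\mathsf s,\mathsf s')$ of $\prod_{t\in I_i}(P_t+\varsigma_tB_t/2)$. These matrices are stochastic because $|\mu_t|\le1/2$. So $\varphi_{\mathsf s'}\ge0$ and $\sum_{\mathsf s'}\varphi_{\mathsf s'}=1$.

At most $M^{|T|}$ markings have domain $T$. Therefore (1) gives
$$\sum_{\mathsf s'}\Big(\sum_\tau\mathsf G_i(\tau)_{\mathsf s\mathsf s'}^2\Big)^{1/2}\le\sum_{\mathsf s'}\Big(\sum_TS^{-|T|}\widehat\varphi_{\mathsf s'}(T)^2\Big)^{1/2}\le\sum_{\mathsf s'}(\mathbb E_\varsigma\varphi_{\mathsf s'})^{S/(S+1)}\le2.\tag{12}$$
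The last inequality uses that there are at most $2^S$ memory states. The bound holds for every value of the hidden blocks.

*Joining the segments.* For a family of row vectors indexed by markings, define
$$\|\mathsf X\|_{1,2}=\sum_{\mathsf s}\Big(\sum_\tau\mathsf X(\tau)_{\mathsf s}^2\Big)^{1/2}.$$
Let $\mathsf X_0$ be the unit row vector of the fixed row, indexed by the empty marking. Recursively define
$$\mathsf Y_i(\tau\cup\tau')=\mathsf X_{i-1}(\tau)\,\mathsf G_i(\tau'),\qquad\mathsf X_i(\tau)=\sum_T\Big(\prod_{t\in T}\varepsilon_{v_i,t}\Big)\mathsf Y_i\big(\tau\cup(T\mapsto v_i)\big).$$
In the second formula, $i\le g$, and $\tau$ marks $I_1\cup\dots\cup I_i$ by $U\setminus\{v_1,\dots,v_i\}$. The sum runs over $k$-element sets $T\subseteq I$ with maximum $t_i$ that are disjoint from the domain of $\tau$.

The triangle inequality and (12) give $\|\mathsf Y_i\|_{1,2}\le2\|\mathsf X_{i-1}\|_{1,2}$.

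The family $\mathsf Y_i$ depends only on the hidden blocks of $v_1,\dots,v_{i-1}$. Given these, each entry of $\mathsf X_i$ is a polynomial of degree $k$ in the signs of $v_i$. Since $q$ is even, its $q$-th moment is the same as for fully independent signs. Distinct pairs $(\tau,T)$ index distinct members of $\mathsf Y_i$. By (1) and Minkowski's inequality in $L^{q/2}$ and $L^q$,
$$\big\|\,\|\mathsf X_i\|_{1,2}\big\|_{L^q(\text{hidden block of }v_i)}\le q^{k/2}\|\mathsf Y_i\|_{1,2}.$$

The contribution of the pattern is
$$\Theta^h\sum_\tau\Big(\prod_t\varepsilon_{\tau(t),t}\Big)\mathsf Y_{g+1}(\tau),$$
summed over markings by the remaining nodes with the prescribed counts. In their signs, this has total degree $h-gk$ and degree less than $k$ per node. By the same argument, its $\ell_1$ norm has conditional $L^q$ norm at most $\Theta^hq^{(h-gk)/2}\|\mathsf Y_{g+1}\|_{1,2}$. Integrating over $v_g,\dots,v_1$ in turn proves (11).

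*Summing the patterns.* Put $x=\sqrt q\,\Theta\le\eta/12$. Each node has either fewer than $k$ marks, or $k$ marks and one of at most $n$ final times. Since $k=N+2$, the sum of (11) over all patterns is at most
$$2\Big(\sum_{c=1}^{k-1}x^c+2nx^k\Big)^j\le2(3x)^j\le(\eta/2)^j.\qquad∎$$

**Lemma D.5 (Splitting time).** *Assume (H$_\ell$). Let $Y$ consist of $3M$ nodes of layer $\ell$, let $|I|\le2^{\ell+1}$, and let all switches below layer $\ell$ be on. Then $\|\Delta_YP_I(z)\|\le(108\rho^2)^M$.*

*Proof.* Apply Lemma D.3 with $k'=1$. Group the markings by the times $t_1,t_2$ of the $M$-th and $2M$-th marks, and by the sets $Y_1,Y_2,Y_3$ of the first, middle and last $M$ marked nodes. There are at most $n^227^M$ groups. Cutting just after $t_1$ and $t_2$ gives intervals $I_1,I_2,I_3$.

The sum over a group factors as $\mathsf D_1\mathsf D_2\mathsf D_3$. In the $i$-th factor, the earlier sets are switched on and the later sets are switched off. By Lemma D.3, $\mathsf D_3=\Delta_{Y_3}P_{I_3}$. For $i=1,2$, the last time of $I_i$ must be marked, so
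$$\mathsf D_i=\Delta_{Y_i}P_{I_i}-\big(\Delta_{Y_i}P_{I_i\setminus\{t_i\}}\big)\,P_{t_i}\big|_{Y_i\text{ on}}.$$

At most one of the three intervals is longer than $2^\ell$. Apply (H$_\ell$) to two short intervals and the trivial bound $2^M$ to the third. The total is at most
$$n^227^M\cdot4\cdot2^M\rho^{2M}\le(108\rho^2)^M,$$
because $4n^2\le2^M$. ∎

**Lemma D.6 (Passing to the parents).** *Let $U$ consist of $1\le j\le M$ nodes of layer $\ell+1$, and let all switches in layers $0,\dots,\ell$ be on. For either $\|\cdot\|$ or $\|\cdot\|_*$,*
$$\|\Delta_UP_I(z)\|\le K_0^j\Big(\max_{U',z'}\|\Delta_{U'}P_I(z')\|+\max_{Y,z''}\|\Delta_YP_I(z'')\|\Big).$$
*In the first maximum, $U'\subseteq U$ consists of $\lceil j/2\rceil$ nodes locked under $z'$. In the second, $Y$ consists of $3j$ nodes of layer $\ell$, and $z''$ is on below layer $\ell$.*

*Proof.* Order the set $\mathcal P$ of parents of $U$, which has size at most $\Gamma j$. Regard $\mathsf F=\Delta_UP_I$ as a function of their switches. Then
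$$\mathsf F(\mathbf 1)=\sum_{Y\subseteq\mathcal P}\Delta_Y\mathsf F(\mathbf 0).$$
Group the sets of size at least $3j$ by their first $3j$ elements. This gives
$$\mathsf F(\mathbf 1)=\sum_{|Y|<3j}\Delta_Y\mathsf F(\mathbf 0)+\sum_{|Y|=3j}\Delta_Y\mathsf F(z^Y),$$
where $z^Y$ switches on the parents that come after the last element of $Y$.

The second sum has at most $2^{\Gamma j}$ terms. Expanding $\Delta_U$ bounds each of them by $2^j$ times the second maximum.

The first sum is a combination of values of $\mathsf F$ with fewer than $3j$ parents on. Its coefficients have total absolute value at most $3^{\Gamma j}$. At each such value, (2) shows that fewer than $3j/8$ nodes of $U$ have all their parents on. So at least $\lceil j/2\rceil$ nodes are locked. Expanding the differences over the other nodes bounds this value by $2^j$ times the first maximum.

None of these choices depends on the keys, so the argument applies to both norms. ∎
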